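# Multilevel Balancing Weights and Minimax Rates for Offline Reinforcement Learning with Heterogeneous Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation (OPE) from $n$ trajectories of length $T$ is possible at the rate $(nT)^{-1/2}$ when all subjects share one Markov decision process and one behavior policy. This paper determines what is possible without that assumption. Each subject has its own unknown transition law, reward and behavior policy, all $\beta$-smooth on a $d$-dimensional state space and otherwise unrelated. When $n$ is at most polynomial in $T$, we prove that the minimax error for the average policy value is, up to constants,
$$
\max_{m\ge1}\;(nT^m)^{-\frac{m\beta}{2m\beta+(m-1)d}}.
$$
Every order $m\ge2$ is the maximizer on its own interval of $\log n/\log T$, so the rate has infinitely many phase transitions. It is attained by state-action balancing weights that do not use the rewards. The rate $(nT)^{-1/2}$ survives if and only if $n=O(T^{4\beta/d-1})$. Below this boundary the estimator is asymptotically normal, with the variance of an oracle that knows every subject's nuisance functions. For the value in the population from which the subjects are drawn, the rate $n^{-1/2}$ is attainable if and only if $n=O(T^{8\beta/d})$.

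## 1 Introduction

Off-policy evaluation (OPE) uses data collected under one decision rule to estimate the long-run reward of another. It is a basic step in offline reinforcement learning, particularly where trying a new rule would put patients at risk.

Our motivation comes from mobile health (mHealth), where $n$ subjects are each followed over $T$ decision points. A central message of the statistical literature is that these two sample sizes are interchangeable. Shi et al. (2022) give confidence intervals that are valid when either one grows. Wang, Qi and Wong (2023) show that projected balancing weights are efficient at the rate $(nT)^{-1/2}$. Both results treat the subjects as copies of one process. Yet two patients with diabetes respond differently to insulin, and each chooses doses with his or her own response in mind. One would like to know how much of the theory holds for such data, and how long each subject must be followed.

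Earlier work falls into three groups.

- The first assumes a single Markov decision process (MDP). Besides the papers above, it includes marginal importance sampling (Liu et al., 2018), doubly robust estimation (Kallus and Uehara, 2022), minimax theory for the Q-function (Chen and Qi, 2022), and recent weighting methods (Li and Jiang, 2026; van der Laan and Kallus, 2026).
- The second models the differences between subjects, through random effects (Hu et al., 2021), latent groups (Chen, Song and Jordan, 2024), or additive subject and time effects (Bian et al., 2025). Bi et al. (2026) give a survey.
- The third concerns incidental parameters in panel data (Neyman and Scott, 1948). Bias corrections are available there when each subject has a finite-dimensional parameter (Hahn and Newey, 2004; Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024).

In this paper the incidental parameter is an entire nonparametric MDP together with its behavior policy. To our knowledge, the minimax rate for this problem was unknown even for one-step decisions.

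We propose an estimator that balances each trajectory separately and in stages. Each block of the trajectory cancels the imbalance left by the preceding blocks. The corrections are decomposed by resolution, and a component is kept when its standard error, after averaging over subjects, is smaller than its possible size.

Our main contribution is the exact minimax rate
$$
\rho(n,T)=\max_{m\ge1}\rho_m,\qquad
\rho_m=(nT^m)^{-\frac{m\alpha}{2m\alpha+m-1}},\qquad \alpha=\beta/d. \tag{1}
$$
It holds for every $\beta>0$ and every discount factor, without logarithmic factors, whenever $n$ is at most polynomial in $T$. Thus subjects and decision points are interchangeable up to $n\asymp T^{4\alpha-1}$ and no further. Below this boundary, the assumption of a common MDP can be dropped at no first-order cost. For $\beta>d$, this covers all $n\le T^3$.

Beyond the boundary a new phenomenon appears. For a smooth integral functional of one density, the minimax rate is set by the linear or the quadratic term of its expansion (Bickel and Ritov, 1988; Birgé and Massart, 1995). Here the cubic, quartic and all higher terms take over in turn. Our lower bound shows that this happens even in a randomized trial with a known reward function.

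Section 2 describes the model, and Section 3 constructs the estimator. Section 4 states the results. All proofs are in the Supplementary Material that follows.

## 2 Offline Policy Evaluation in Heterogeneous Markov Decision Processes

### 2.1 Preliminaries and Notation

Let $\mathcal S=[0,1]^d$, let $\mathcal A$ be finite, and put $\mathcal X=\mathcal S\times\mathcal A$. Integrals over $\mathcal X$ and the inner product $\langle\cdot,\cdot\rangle$ use Lebesgue measure times counting measure. We observe the $N=nT$ transitions
$$
Z_{i,t}=(X_{i,t},R_{i,t},S_{i,t+1}),\qquad X_{i,t}=(S_{i,t},A_{i,t}),\qquad 1\le i\le n,\quad 0\le t<T.
$$

**Assumption 1** (Subject-specific MDPs). The trajectories are independent, and the law of each $S_{i,0}$ is arbitrary. Given the past, $A_{i,t}$ is drawn from $b_i(\cdot\mid S_{i,t})$. Given the past and this action, the law of $(R_{i,t},S_{i,t+1})$ depends only on $i$ and $X_{i,t}$. The reward lies in $[-1,1]$ and has mean $r_i(X_{i,t})$. The next state has density $p_i(\cdot\mid X_{i,t})$.

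The reward may depend on the next state. The Hölder norm of order $\beta$ is the maximum of the sup norms of the derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of highest order.

**Assumption 2.** There are known constants $\beta>0$, $L\ge2$ and $0<c_0\le1/(2|\mathcal A|)$ such that, for all $i$ and $a$:

(a) $p_i(\cdot\mid\cdot,a)$, $r_i(\cdot,a)$ and $b_i(a\mid\cdot)$ have Hölder norm at most $L$;

(b) $p_i\ge c_0$ and $b_i\ge c_0$.

Part (b) gives overlap and geometric mixing. Neither assumption relates one subject to another. In particular, $b_i$ may be chosen in view of $p_i$ and $r_i$.

Fix a discount factor $\gamma\in[0,1)$, a measurable target policy $\pi$, and a reference distribution $\mathbb G$ with bounded density $p_0$. All three are known, and neither $\pi$ nor $p_0$ needs to be smooth. The target is
$$
\bar{\mathcal V}(\pi)=\frac1n\sum_{i=1}^n\mathcal V_i(\pi),\qquad
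\mathcal V_i(\pi)=(1-\gamma)\,\mathbb E^\pi_{i,\,S_0\sim\mathbb G}\sum_{t\ge0}\gamma^tR_t .
$$
Let $\mathcal R(n,T)$ be its minimax root mean squared error over all models satisfying Assumptions 1 and 2.

For subject $i$, let $Q_i$ be the Q-function of $\pi$, and let $d_i^\pi$ be the normalized discounted visitation density started from $\mathbb G$. Let $g_i$ be the stationary state-action density under $b_i$, and $\mathbb E_i^*$ the stationary expectation. Put $\omega_i=d_i^\pi/g_i$ and $(\pi h)(s)=\sum_a\pi(a\mid s)h(s,a)$. The efficient influence function for subject $i$ (Kallus and Uehara, 2022) is
$$
\varphi_i(x,y,s')=\omega_i(x)\{y+\gamma(\pi Q_i)(s')-Q_i(x)\}. \tag{2}
$$
The variables $\varphi_i(Z_{i,t})$, ordered by subject and then by time, are uniformly bounded martingale differences.

Constants $C,c>0$ depend only on $(d,\mathcal A,\beta,L,c_0,\gamma,\pi,\mathbb G)$ unless stated otherwise. For a random variable, $\|\cdot\|_2$ is its root mean square.

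### 2.2 Existing Off-policy Evaluation Methods

A method designed for one MDP can be applied to these data in two ways.

The first is to pool the subjects, which is inconsistent in general; compare Pesaran and Smith (1995). For example, let $\gamma=0$ and let $\pi$ always treat. Two subjects with uniform states are treated with probabilities $1/4$ and $3/4$, and their rewards under treatment are $0$ and $1$. Weighting by the pooled probability ratio gives $3/4$, whereas $\bar{\mathcal V}(\pi)=1/2$.

The second is to estimate each $\mathcal V_i(\pi)$ separately and average. This reduces variance but not bias. The usual bias bound for a doubly robust estimator is a product of two nuisance errors, of order $T^{-2\alpha/(2\alpha+1)}$ at the optimal nonparametric rates. This is $o(N^{-1/2})$ only if $n=o(T^{(2\alpha-1)/(2\alpha+1)})$. That guarantee therefore never reaches $n=T$, however smooth the model is.

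## 3 Multilevel State-action Balancing Estimator

We work with one subject and omit the index $i$ until the final step.

### 3.1 Sequential Balancing Weights

Let $(\mathcal P^\pi h)(x)=\int p(s'\mid x)(\pi h)(s')\,ds'$, and define
$$
\mathsf Hh=g\,(h-\gamma\mathcal P^\pi h),\qquad \mathsf Fh=g\,r\,h,\qquad \nu(s,a)=(1-\gamma)p_0(s)\pi(a\mid s).
$$
The Bellman equations give
$$
Q=\mathsf H^{-1}\mathsf F1,\qquad \mathcal V(\pi)=\langle\nu,Q\rangle,\qquad \mathsf H^*\omega=\nu . \tag{3}
$$
The last identity is the state-action balance used by Wang, Qi and Wong (2023).

All our operators have the form $(Bh)(x)=u(x)h(x)+\int v(x,x')h(x')\,dx'$ with $u$ and $v$ bounded. They form a Banach algebra $\mathfrak B$ under the norm
$$
\|B\|=\|u\|_\infty+|\mathcal A|\,\|v\|_\infty .
$$
This norm is invariant under adjoints and bounds the operator norms on $L_1$ and $L_\infty$. We have $g\ge c_0^2$, and the kernel of $(\mathcal P^\pi)^t$ is at most $L$ for $t\ge1$. The Neumann series therefore gives
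$$
\|\mathsf H^{-1}\|\le C_0:=c_0^{-2}\{1+|\mathcal A|L/(1-\gamma)\}. \tag{4}
$$

Suppose that $\Gamma$ roughly approximates $\mathsf H^{-1}$, and that $\hat{\mathsf H}^l,\hat{\mathsf F}^l$ are empirical operators from block $l$ of the trajectory. Give block $m$ the weight function
$$
w_m=\Gamma^*\Big\{\nu-\sum_{1\le l<m}(\hat{\mathsf H}^l)^*w_l\Big\}.
$$
The expression in braces is the imbalance left by the preceding blocks. By induction, the weighted reward of block $m$ is
$$
\langle w_m,\hat{\mathsf F}^m1\rangle=
\big\langle\nu,\ \Gamma(\Gamma^{-1}-\hat{\mathsf H}^1)\cdots\Gamma(\Gamma^{-1}-\hat{\mathsf H}^{m-1})\,\Gamma\hat{\mathsf F}^m1\big\rangle . \tag{5}
$$

### 3.2 The Choice of Resolution

The following informal calculation explains (1). Consider the part of (5) in which all $m$ factors vary on cubes of volume $1/k$. Omitting it causes a bias of order $k^{-m\alpha}$. Estimating it, and averaging over subjects, gives a variance of order $k^{m-1}/(nT^m)$. Here $nT^m$ is the number of $m$-tuples of observations from the same subject.

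The two costs agree at $\kappa_m=(nT^m)^{1/(2m\alpha+m-1)}$. For later use we record the exact identities
$$
\rho_m=\kappa_m^{-m\alpha},\qquad N\rho_m^2=(\kappa_m/T)^{m-1},\qquad (\kappa_m/T)^{2m\alpha+m-1}=n/T^{2m\alpha-1}. \tag{6}
$$
The best resolution depends on $m$, and it exceeds $T$ whenever $\rho_m>\rho_1$. We therefore give each factor its own resolution.

### 3.3 Multilevel Balancing Weights

Put $k_j=2^{jd}$. Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the $k_j$ dyadic cubes of side $2^{-j}$. Let $K_j$ be its kernel. On $\mathcal X$, the projection acts separately for each action. For a transition $z=(x,y,s')$, define operators in $\mathfrak B$ by
$$
\mathsf H_j[z]h=K_j(\cdot,x)\{h(\cdot)-\gamma\,\Pi_j(\pi h)(s')\},\qquad
\mathsf F_j[z]h=y\,K_j(\cdot,x)\,h(\cdot).
$$
With $\alpha_0=\min(\alpha,1)$, set
$$
M=\Big\lceil\frac{8\log N}{\alpha_0\log T}\Big\rceil,\qquad \tau=\lceil\log^2N\rceil,\qquad \ell=\Big\lfloor\frac T{M+1}\Big\rfloor-\tau,
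$$
$$
j_0=\max\{j:k_j\le T^{1/8}\},\qquad j_*=\max\{j:k_j^{2\alpha+1}\le T\},\qquad J=\min\{j:k_j^\alpha\ge N\}.
$$

**Step 1 (blocks).** Cut the trajectory into blocks $0,\dots,M$ of $\ell$ transitions, each preceded by a gap of $\tau$ transitions. Let $\hat{\mathsf H}^l_j$ and $\hat{\mathsf F}^l_j$ be the averages of $\mathsf H_j[Z]$ and $\mathsf F_j[Z]$ over block $l$.

**Step 2 (pilot).** Put $\Gamma=(\hat{\mathsf H}^0_{j_0})^{-1}$ if this inverse exists in $\mathfrak B$ and has norm at most $2C_0$. Otherwise put $\Gamma=I$.

**Step 3 (increments).** Call $j_*$ the *base* level and every $j>j_*$ a *fine* level. Define
$$
D^l_{j_*}=\Gamma^{-1}-\hat{\mathsf H}^l_{j_*},\qquad E^l_{j_*}=\hat{\mathsf F}^l_{j_*},
$$
$$
D^l_j=\hat{\mathsf H}^l_{j-1}-\hat{\mathsf H}^l_j,\qquad E^l_j=\hat{\mathsf F}^l_j-\hat{\mathsf F}^l_{j-1}\qquad(j>j_*).
$$
For $\mathbf j=(j_1,\dots,j_m)$, the corresponding component of (5) is
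$$
U(\mathbf j)=\big\langle\nu,\ \Gamma D^1_{j_1}\cdots\Gamma D^{m-1}_{j_{m-1}}\,\Gamma E^m_{j_m}1\big\rangle. \tag{7}
$$

**Step 4 (selection).** Suppose $\mathbf j$ has $q$ fine entries, with resolutions $\mathbf k=(k^{(1)},\dots,k^{(q)})$. For $q\ge2$, put
$$
\mathrm{bias}(\mathbf k)=\prod_l(k^{(l)})^{-\alpha},\qquad
\mathrm{se}(\mathbf k)=\Big\{\frac{\prod_lk^{(l)}}{nT^q\max_lk^{(l)}}\Big\}^{1/2}. \tag{8}
$$
Let $\mathcal J_m$ consist of the tuples in $\{j_*,\dots,J\}^m$ for which $q\le1$ or $\mathrm{se}(\mathbf k)\le\mathrm{bias}(\mathbf k)$. Compute
$$
\tilde{\mathcal V}=\sum_{m=1}^M\sum_{\mathbf j\in\mathcal J_m}U(\mathbf j).
$$

**Step 5 (averaging).** The estimator $\hat{\mathcal V}(\pi)$ is the average of $\tilde{\mathcal V}$ over the $M+1$ cyclic relabelings of the blocks and over the $n$ subjects.

Rewards enter (7) only through its last factor, and do so linearly. Hence $\hat{\mathcal V}(\pi)=N^{-1}\sum_{i,t}\hat\omega_{i,t}R_{i,t}$, with signed weights computed from states and actions alone. Within a block, the weight is a function of $X_{i,t}$ built from the other blocks. It does not use the transition's own next state, so the "expanded dimension" identified by Wang, Qi and Wong (2023) does not arise.

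### 3.4 Related Constructions

Several ingredients have precedents. Nemirovski (2000) estimates each factor of a Taylor expansion from a separate subsample. Kerkyacharian and Picard (1996) use mixed resolutions for cubic functionals. Robins et al. (2008, 2017) do so for higher-order influence functions, which are the closest relatives of our estimator. Selecting tuples of levels by benefit and cost is the principle of multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016). Shi et al. (2021) apply repeated debiasing in a single MDP.

The main additional tool here is Lemma S3. It bounds the variance of products of empirical Bellman operators of any length, at resolutions that may exceed the trajectory length.

## 4 Theoretical Results

We first bound the error of the estimator and establish its asymptotic normality. We then prove a lower bound and combine the two.

### 4.1 Estimation Error and Statistical Efficiency

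**Theorem 1.** There are constants $C,T_0$ and a sequence $\eta_T\to0$ with the following property. Under Assumptions 1 and 2, if $T\ge\max(T_0,\log^{12}N)$, then
$$
\Big\|\hat{\mathcal V}(\pi)-\bar{\mathcal V}(\pi)-\frac1N\sum_{i,t}\varphi_i(Z_{i,t})\Big\|_2
\le (CM)^{CM}\Big\{\max_{m\ge2}\rho_m+\frac{\eta_T}{\sqrt N}\Big\}.
$$

If $n\le T^A$ for a fixed $A$, then $M$ is bounded, and so is the leading factor.

For inference, put $\sigma^2=n^{-1}\sum_i\mathbb E_i^*\varphi_i^2$. Let $\check\varphi_i$ be (2) with $\omega_i$ and $Q_i$ replaced by that subject's $\Gamma^*\nu$ and $\Gamma\hat{\mathsf F}^0_{j_0}1$. Put $\hat\sigma^2=N^{-1}\sum_{i,t}\check\varphi_i(Z_{i,t})^2$.

**Theorem 2.** Consider any sequence of models satisfying Assumptions 1 and 2, with $T\to\infty$, $n=o(T^{4\alpha-1})$ and $\liminf\sigma^2>0$. Then $\hat\sigma/\sigma\to1$ in probability, and
$$
\frac{\sqrt{nT}}{\hat\sigma}\{\hat{\mathcal V}(\pi)-\bar{\mathcal V}(\pi)\}\xrightarrow{d}\mathcal N(0,1).
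$$

The asymptotic variance is that of the doubly robust estimator supplied with all the true $\omega_i$ and $Q_i$. If the subjects happen to be identical, $\sigma^2$ is the efficiency bound attained by Wang, Qi and Wong (2023) as $T\to\infty$. Protection against arbitrary heterogeneity is then free to first order.

Their theorem places its smoothness conditions on the Q-function, the ratio and the projections, and it allows weaker mixing. Our conditions are on the transition law, reward and behavior policy, so neither theorem contains the other.

The proofs also allow each initial state to depend on the earlier trajectories. Both theorems therefore cover a single subject whose MDP and behavior policy change at known times, once every $T$ steps, provided the successive models are fixed in advance.

### 4.2 Lower Bound

**Theorem 3.** For every integer $m\ge1$ there are $c_m>0$ and $T_m$ such that
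$$
\mathcal R(n,T)\ge c_m\rho_m\qquad\text{for all } n\ge1,\ T\ge T_m .
$$
This remains true if every $b_i$ is known to be uniform and the reward is a known function of the next state, common to all subjects.

The proof uses priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999). It compares the resulting mixtures cell by cell, following Birgé and Massart (1995) and Robins et al. (2009). For $n=d=1$ and even $m$, $\rho_m^{1/m}$ is the rate found in the first of these papers for the $L_m$ norm of a signal.

### 4.3 Minimax Rates

**Theorem 4.** The following statements hold.

(i) Fix $A>0$. For all sufficiently large $T$ and all $n\le T^A$,
$$
\mathcal R(n,T)\asymp\rho(n,T),
$$
with constants depending also on $A$. The estimator $\hat{\mathcal V}(\pi)$ attains this rate.

(ii) As $T\to\infty$, $\mathcal R(n,T)=O((nT)^{-1/2})$ if and only if $n=O(T^{4\alpha-1})$.

(iii) If $n\to\infty$, $\log T/\log n\to0$ and $\log T/\log\log n\to\infty$, then $\mathcal R(n,T)=n^{-\beta/(2\beta+d)+o(1)}$.

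(iv) For fixed $T$, $\liminf_{n\to\infty}\mathcal R(n,T)>0$.

To read part (i), write $n=T^a$. Comparing exponents shows that $\rho_{m+1}\ge\rho_m$ exactly when
$$
a\ge a_m:=2\alpha m(m+1)+m^2-m-1 .
$$
The numbers $a_m$ increase strictly to infinity, which gives the following phases.

| Range of $a\ge0$ | Dominant order | Minimax rate |
|---|---|---|
| $a\le4\alpha-1$ | $1$ | $(nT)^{-1/2}$ |
| $4\alpha-1\le a\le12\alpha+1$ | $2$ | $(nT^2)^{-2\alpha/(4\alpha+1)}$ |
| $12\alpha+1\le a\le24\alpha+5$ | $3$ | $(nT^3)^{-3\alpha/(6\alpha+2)}$ |
| $a_{m-1}\le a\le a_m$ | $m$ | $\rho_m$ |

Part (iii) describes the limit of these phases. With many short trajectories, the scalar $\bar{\mathcal V}(\pi)$ has the same minimax exponent as an entire $\beta$-smooth regression function.

Finally, suppose the subjects' models are drawn independently from an unknown population satisfying Assumption 2. Let $\mathcal R_{\rm pop}(n,T)$ be the minimax root mean squared error for the population value $\mathbb E\,\mathcal V_1(\pi)$.

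**Corollary 1.** In the range of Theorem 4(i),
$$
\mathcal R_{\rm pop}(n,T)\asymp n^{-1/2}+\rho(n,T).
$$
As $T\to\infty$, $\mathcal R_{\rm pop}(n,T)=O(n^{-1/2})$ if and only if $n=O(T^{8\alpha})$.

Thus a follow-up of order $n^{d/(8\beta)}$ is necessary and sufficient to match the rate one would obtain by observing each subject's value exactly.

# Supplementary Material

## S1 Technical Proofs for Section 4.1

Write $C_M$ for any quantity bounded by $(CM)^{CM}$. Put $\epsilon=T^{-\alpha_0/8}$. The tuning parameters satisfy
$$
\epsilon^M\le N^{-1},\qquad k_{j_*}^{-\alpha}+(k_{j_*}/T)^{1/2}\le C\epsilon,\qquad k_j^{-\alpha}\le(k_j/T)^{1/2}\quad(j>j_*). \tag{S1}
$$
Also $M\le C\log N/\log T$. Under the conditions of Theorem 1, $\ell\ge T/(CM)$, and each trajectory has at most $CT^{1/4}$ transitions outside its blocks. Let $\mathbb P_l$ denote the average over block $l$, and put $\mathbb Z_l=\mathbb P_l-\mathbb E^*$. Lemmas S1–S4 are proved in Section S3.

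### Proof of Theorem 1

**Step 1: reduction to independent blocks.** Let $\bar\varphi$ be the average of $\varphi_i(Z_{i,t})$ over the transitions that lie in blocks. By orthogonality of martingale differences,
$$
\Big\|\bar\varphi-N^{-1}\sum_{i,t}\varphi_i(Z_{i,t})\Big\|_2^2\le\frac Cn\Big\{\frac1{(M+1)\ell}-\frac1T\Big\}\le\frac{CT^{-3/4}}N .
$$
It therefore suffices to bound $\Delta=\hat{\mathcal V}(\pi)-\bar{\mathcal V}(\pi)-\bar\varphi$, which is a function of the blocks.

Every factor used in the estimator has norm at most $N^C$, and there are at most $M(J+1)^M$ tuples. Hence $|\Delta|\le N^{CM}\le\exp(C\log^2N/\log T)$. For large $T_0$, an event of probability at most $N^Ce^{-c\log^2N}$ thus contributes at most $N^{-1}$ to $\|\Delta\|_2$. We call such events negligible.

Apply Lemma S1(a) to each gap in turn. The joint law of the blocks is within total variation distance $n(M+1)(1-c_0)^\tau$ of a law under which they are independent and stationary. The two laws can be coupled outside a negligible event, so we work under the second.

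By Minkowski's inequality, it is enough to treat one labeling of the blocks. That is, we bound
$$
\frac1n\sum_i\{\tilde{\mathcal V}_i-\mathcal V_i(\pi)-\mathbb P_1\varphi_i\}, \tag{S2}
$$
which is also at most $N^{CM}$ in absolute value.

**Step 2: the pilot.** We can write $K_j(s,s')=k_j\sum_\lambda e_\lambda(s)e_\lambda(s')$. There are $O(k_j)$ functions $e_\lambda$, they are uniformly bounded, and at most $C$ of them are nonzero at any point. Therefore
$$
\|\mathbb Z_0\mathsf H_{j_0}\|+\|\mathbb Z_0\mathsf F_{j_0}\|\le Ck_{j_0}^2\max_h|\mathbb Z_0h|,
$$
where $h$ ranges over $O(k_{j_0}^2)$ uniformly bounded functions.

Since $\ell T^{-3/4}\ge c\log^2N$, Lemma S1(c) shows that the maximum is at most $T^{-3/8}$ for all subjects, outside a negligible event. Together with Lemma S2, this gives
$$
\|\hat{\mathsf H}^0_{j_0}-\mathsf H\|+\|\hat{\mathsf F}^0_{j_0}-\mathsf F\|\le C\epsilon. \tag{S3}
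$$
By (4), it follows that $\Gamma=(\hat{\mathsf H}^0_{j_0})^{-1}$ and $\|\Gamma-\mathsf H^{-1}\|\le C\epsilon$.

From now on we condition on the pilot blocks of all subjects and assume (S3). Expectations and norms are conditional. The means $\bar D_j,\bar E_j$ of the increments satisfy
$$
\|\bar D_{j_*}\|\le C\epsilon,\qquad \|\bar E_{j_*}\|\le C,\qquad \|\bar D_j\|+\|\bar E_j\|\le Ck_j^{-\alpha}\quad(j>j_*). \tag{S4}
$$

**Step 3: bias.** By independence, $\mathbb EU(\mathbf j)$ is obtained by replacing each factor in (7) by its mean. The series $\sum_{j\ge j_*}\bar D_j=\Gamma^{-1}-\mathsf H$ and $\sum_{j\ge j_*}\bar E_j=\mathsf F$ converge absolutely. Summing over all tuples, selected or not, gives
$$
\sum_{m=1}^M\sum_{\mathbf j}\mathbb EU(\mathbf j)
=\sum_{m=1}^M\langle\nu,(I-\Gamma\mathsf H)^{m-1}\Gamma\mathsf HQ\rangle
=\mathcal V(\pi)-\langle\nu,(I-\Gamma\mathsf H)^MQ\rangle .
$$
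The last inner product is at most $C_M\epsilon^M\le C_M/N$ in absolute value.

By (S4), the tuples with an entry above $J$ contribute at most $C_Mk_J^{-\alpha}\le C_M/N$ in total. Every other omitted tuple has $q\ge2$ and satisfies
$$
|\mathbb EU(\mathbf j)|\le C_M\,\mathrm{bias}(\mathbf k)=C_M\min\{\mathrm{bias}(\mathbf k),\mathrm{se}(\mathbf k)\}.
$$
There are at most $M2^M$ choices of $m$ and of the positions of the fine entries. With $\rho_*=\max_{m\ge2}\rho_m$, Lemma S4 yields
$$
|\mathbb E\tilde{\mathcal V}-\mathcal V(\pi)|\le C_M(\rho_*+N^{-1}). \tag{S5}
$$

**Step 4: tuples with at least two fine entries.** Split every increment in (7) into its mean and its centered part. Then
$$
U(\mathbf j)-\mathbb EU(\mathbf j)=\sum_{\mathcal I\ne\emptyset}U_{\mathcal I},
$$
where $\mathcal I\subset\{1,\dots,m\}$ lists the centered factors. Let $\mu_l$ be the norm of the mean of factor $l$, and let $l'$ be a position of largest resolution in $\mathcal I$. Lemma S3 gives
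$$
\|U_{\mathcal I}\|_2\le C_MT^{-1/2}\prod_{l\in\mathcal I\setminus\{l'\}}(k_{j_l}/T)^{1/2}\prod_{l\notin\mathcal I}\mu_l . \tag{S6}
$$

Let $F$ be the set of fine positions, with $|F|\ge2$, and let $l''$ be a position of largest resolution in $F$. We claim that
$$
\|U_{\mathcal I}\|_2\le C_MT^{-1/2}\prod_{l\in F\setminus\{l''\}}(k_{j_l}/T)^{1/2}=C_M\sqrt n\,\mathrm{se}(\mathbf k). \tag{S7}
$$
Each base position contributes at most $C$ to (S6). At a fine position, $\mu_l\le C(k_{j_l}/T)^{1/2}$ by (S1) and (S4). It remains to handle position $l''$, and there are three cases.

- If $l''\in\mathcal I$, choose $l'=l''$.
- If $l''\notin\mathcal I$ and $l'\in F$, use $\mu_{l''}\le Ck_{j_{l'}}^{-\alpha}\le C(k_{j_{l'}}/T)^{1/2}$.
- If $l''\notin\mathcal I$ and $l'\notin F$, use $\mu_{l''}\le C$.

Each case gives (S7). A selected tuple has $\mathrm{se}=\min(\mathrm{bias},\mathrm{se})$. By Minkowski's inequality and Lemma S4, the centered sum over selected tuples with $q\ge2$ has norm at most $C_M\sqrt n\,\rho_*$.

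**Step 5: tuples with at most one fine entry.** All these tuples with entries at most $J$ are selected. For each position of the fine entry, first sum over its level $j_*<j\le J$. The increments telescope to
$$
\hat{\mathsf H}^l_{j_*}-\hat{\mathsf H}^l_J\qquad\text{or}\qquad \hat{\mathsf F}^l_J-\hat{\mathsf F}^l_{j_*}.
$$
This merged factor has resolution $k_J$, and its mean has norm at most $C\epsilon$.

Bound (S6) applies to the resulting products. If the merged factor is centered, it occupies position $l'$. By (S1) and (S4), every position other than $l'$ then contributes at most $C\epsilon$, with one exception: the mean $\bar E_{j_*}$ contributes at most $C$.

Consequently every term has norm at most $C_M\epsilon T^{-1/2}$, except for:

- the terms with $m=1$;
- the terms with $m=2$, $\mathcal I=\{1\}$ and $j_2=j_*$.

Put $\tilde\omega=\Gamma^*\nu$ and $\tilde Q=\Gamma\bar E_{j_*}1$. The exceptional terms add up to $\mathbb Z_1\tilde\varphi$, where
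$$
\begin{aligned}
\tilde\varphi(z)&=\langle\tilde\omega,\mathsf F_J[z]1-\mathsf H_J[z]\tilde Q\rangle\\
&=\Pi_J\tilde\omega(x)\{y+\gamma\Pi_J(\pi\tilde Q)(s')\}-\Pi_J(\tilde\omega\tilde Q)(x).
\end{aligned}
$$

We now compare $\tilde\varphi$ with $\varphi$. By Step 2, $\|\tilde\omega-\omega\|_\infty+\|\tilde Q-Q\|_\infty\le C\epsilon$. Moreover,
$$
Q=r+\gamma\mathcal P^\pi Q,\qquad
\omega(s,a)=\frac{\pi(a\mid s)}{g(s,a)}\Big\{(1-\gamma)p_0(s)+\gamma\int p(s\mid x)d^\pi(x)\,dx\Big\}.
$$
Thus $\omega$, $\omega Q$ and $\pi Q$ are finite sums of fixed bounded functions multiplied by functions of uniformly bounded Hölder norm. By the Arzelà–Ascoli theorem, they lie in a compact subset of $L_2$ that does not depend on the model. On this set, $\Pi_j$ converges uniformly to the identity.

The projections are uniformly bounded on $L_\infty$, and $X$ and $S'$ have bounded stationary densities. Also, $J\to\infty$ with $T$, uniformly in $n$. Hence $\mathbb E^*(\tilde\varphi-\varphi)^2\le\eta_T^2$ for a sequence $\eta_T\to0$, which we may take to be at least $\epsilon$. Since $\mathbb E^*\varphi=0$, Lemma S1(b) gives
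$$
\|\mathbb Z_1\tilde\varphi-\mathbb P_1\varphi\|_2\le C_M\eta_TT^{-1/2}.
$$

**Step 6: averaging over subjects.** By Steps 4 and 5, the variables $\tilde{\mathcal V}_i-\mathbb E\tilde{\mathcal V}_i-\mathbb P_1\varphi_i$ have norm at most $C_M(\sqrt n\rho_*+\eta_TT^{-1/2})$. They are centered and independent. Their average therefore has norm at most $C_M(\rho_*+\eta_TN^{-1/2})$. Adding (S5) bounds (S2) and proves the theorem. ∎

### Proof of Theorem 2

Here $M$ is bounded. By (6), $\rho_m=o(N^{-1/2})$ for each fixed $m\ge2$. Also,
$$
\rho_m\le(nT^m)^{-\alpha/(2\alpha+1)}\qquad(m\ge1), \tag{S8}
$$
which handles all sufficiently large $m$ at once. The remainder in Theorem 1 is therefore $o_p(N^{-1/2})$.

The coupling in Step 1 and Lemma S1(b) give $N^{-1}\sum_{i,t}\varphi_i(Z_{i,t})^2-\sigma^2\to0$ in probability. The martingale differences $\varphi_i(Z_{i,t})/(\sigma\sqrt N)$ are thus bounded by a deterministic null sequence, and their sum of squares tends to one in probability. By the martingale central limit theorem (McLeish, 1974), their sum converges to $\mathcal N(0,1)$.

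Finally, (S3) gives $\max_i\|\check\varphi_i-\varphi_i\|_\infty\le C\epsilon$ with probability tending to one. Hence $\hat\sigma/\sigma\to1$ in probability. ∎

## S2 Technical Proofs for Sections 4.2 and 4.3

We use the squared Hellinger distance $H^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$. It is subadditive over independent factors and is at most $\int(f_1-f_0)^2/f_0$. Total variation distance is at most $H$.

### Proof of Theorem 3

Constants in this proof may depend on $m$.

**Step 1: a family of MDPs.** Split $\mathcal S$ in half along the first coordinate, and let $\mathcal S_1$ be a half with $\mathbb G(\mathcal S_1)\ge1/2$. Fix a nonzero smooth function $\zeta$, supported inside the other half, with $|\zeta|\le1$ and $\int\zeta=0$.

Take three disjointly supported translates $\psi^{(1)},\psi^{(2)},\psi^{(3)}$, inside $(0,1)^d$, of a nonzero smooth bump with values in $[0,1]$. Put $\psi=\psi^{(1)}-\psi^{(2)}/2-\psi^{(3)}/2$. Then $\int\psi=0$, and $\int\psi^m>0$ for $m\ge2$.

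Let $k=k_j$ with $j\ge1$. For each dyadic cube $v\subset\mathcal S_1$ of volume $1/k$, let $\psi_v$ be $\psi$ rescaled to $v$, with the same height. For $u=(u_v)\in[0,1]^{k/2}$, define
$$
f_u=1+\delta\sum_vu_v\psi_v,\qquad \delta=\lambda k^{-\alpha},\qquad
p_u(s'\mid s,a)=f_u(s')+\frac{\lambda\zeta(s')}{f_u(s)} .
$$
Let $S_0$ have density $f_u$, let the actions be uniform, and let $R_t=\zeta(S_{t+1})$.

The Hölder norm of $f_u-1$ is at most $C\lambda$, uniformly in $k$ and $u$. Assumption 2 therefore holds for a small fixed $\lambda\le1/4$.

Since $f_u=1$ on the support of $\zeta$, the mean reward is $r_u=\lambda(\int\zeta^2)/f_u$, and $\mathcal P^\pi r_u=\lambda\int\zeta^2$. The policy value is thus
$$
\mathcal V(u)=\lambda\Big(\int\zeta^2\Big)\Big\{(1-\gamma)\int\frac{p_0}{f_u}+\gamma\Big\}. \tag{S9}
$$

**Step 2: the case $m=1$.** Take $u=0$ for all subjects, and replace $\lambda$ by $0$ or by $cN^{-1/2}$. The two values differ by a multiple of $N^{-1/2}$. The two laws of the data satisfy $H^2\le c^2$. For small $c$, the two-point argument gives $\mathcal R\ge c_1\rho_1$.

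**Step 3: two priors for $m\ge2$.** Let $\mu_0$ put mass $2^{1-m}\binom ml$ at $l/m$ for even $l\le m$. Let $\mu_1$ do the same for odd $l$. By the finite difference formula, their moments agree up to order $m-1$. Their $m$th moments differ by $2^{1-m}m!/m^m$ in absolute value. Under prior $e\in\{0,1\}$, draw the coefficients $u_{i,v}$ of all subjects independently from $\mu_e$.

Approximating $p_0$ in $L_1$ by dyadic step functions shows that
$$
\sum_v\int\psi_v^mp_0\longrightarrow\mathbb G(\mathcal S_1)\int\psi^m>0\qquad(k\to\infty).
$$
Expand $1/f_u$ in (S9) as a geometric series. The terms of order below $m$ have equal means under the two priors, and those above $m$ contribute $O(\delta^{m+1})$. Changing one coefficient changes $\mathcal V(u)$ by at most $C\delta/k$. For all sufficiently large $k$, therefore,
$$
|\mathbb E_1\bar{\mathcal V}-\mathbb E_0\bar{\mathcal V}|\ge c\delta^m,\qquad
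\operatorname{Var}_e(\bar{\mathcal V})\le\frac{C\delta^2}{nk}. \tag{S10}
$$

**Step 4: distance between the mixtures.** Actions and rewards carry no information beyond the states. We have
$$
p_u(s'\mid s,a)=\frac{f_u(s')}{f_u(s)}\{f_u(s)+\lambda\zeta(s')\}.
$$
The density of one state path therefore telescopes to
$$
\prod_{t=0}^T\Big\{\theta_t+\delta\sum_vu_v\psi_v(s_t)\Big\},\qquad
\theta_t=1+\lambda\zeta(s_{t+1})\ \ (t<T),\qquad \theta_T=1. \tag{S11}
$$

Let $W_t$ be the cube containing $S_t$ if $S_t\in\mathcal S_1$, and let $W_t=S_t$ otherwise. Every $\theta_t$ is a function of $W=(W_0,\dots,W_T)$. Since $\int\psi_v=0$, formula (S11) has two consequences.

- The law of $W$ does not depend on $u$. Taking $u=0$ shows that the number $n_v$ of visits to $v$ is binomial with parameters $T+1$ and $1/k$.
- Given $W$, the positions within the cubes are independent. If $W_t=v$, the position has density $1+u_v\xi_t$ relative to the uniform law on $v$, where $\xi_t=\delta\psi_v(S_t)/\theta_t$.

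Under the uniform laws, the $\xi_t$ are independent and centered, and $|\xi_t|\le2\delta\le1/2$. The conditional mixture density for cube $v$ is
$$
\Lambda_e=\int\prod_{t:W_t=v}(1+w\xi_t)\,\mu_e(dw)\ge2^{-n_v}.
$$
Products of the $\xi_t$ over distinct index sets are orthogonal. Moment matching therefore gives
$$
\int(\Lambda_1-\Lambda_0)^2\le\sum_{l\ge m}\binom{n_v}l(2\delta)^{2l}\le2^{n_v}\binom{n_v}m(2\delta)^{2m}.
$$
Apply subadditivity over cubes given $W$, average over $W$, and apply subadditivity over subjects. The two mixtures for the full data satisfy
$$
\begin{aligned}
H^2&\le nk(2\delta)^{2m}\,\mathbb E\Big[4^{n_v}\binom{n_v}m\Big]\\
&=nk(2\delta)^{2m}\binom{T+1}m\Big(\frac4k\Big)^m\Big(1+\frac3k\Big)^{T+1-m}.
\end{aligned} \tag{S12}
$$
For $k\ge T$, this is at most $C(\kappa_m/k)^{2m\alpha+m-1}$.

**Step 5: conclusion.** If $\kappa_m<T$, then $\rho_m<\rho_1$ by (6), and Step 2 suffices.

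Otherwise, choose $k\asymp\kappa_m$ with $k\ge T$, large enough that $H\le1/4$. Then $\delta^m\asymp\rho_m\ge N^{-1/2}$. The prior standard deviations in (S10) are at most $C\delta N^{-1/2}$, which is $o(\delta^m)$ as $T\to\infty$, uniformly in $n$.

Let $4\varrho$ be the distance between the two prior means, so that $\varrho\ge c\rho_m$. For large $T$, each prior places $\bar{\mathcal V}$ within $\varrho$ of its mean with probability at least $7/8$. Given an estimator, guess the prior whose mean is nearer to it. Since total variation is at most $1/4$, this guess fails with probability at least $3/8$ under one prior. Under that prior, the estimation error is at least $\varrho$ with probability at least $1/4$. Hence $\mathcal R\ge\varrho/2$. ∎

### Proof of Theorem 4

(i) The martingale average in Theorem 1 has norm at most $C\rho_1$, and $M$ is bounded. This gives the upper bound. By (S8), the maximum in (1) is attained at an order bounded in terms of $A$ and $\alpha$. Theorem 3 then gives the lower bound.

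(ii) If $n=O(T^{4\alpha-1})$, then $\rho\asymp\rho_1$ by (6) and (S8), and part (i) applies. Otherwise $\rho_2/\rho_1$ is unbounded by (6), and we apply Theorem 3 with $m=2$.

(iii) The conditions imply $T\ge\log^{12}N$ eventually, and $(CM)^{CM}=n^{o(1)}$. Theorem 1 and (S8) give the upper bound. For each fixed $m$, Theorem 3 gives $\mathcal R\ge n^{-m\alpha/(2m\alpha+m-1)+o(1)}$. Letting $m\to\infty$ gives the lower bound.

(iv) In the proof of Theorem 3, take $m=T+2$ and fix $k$ large enough for (S10). By (S12), the two mixtures coincide for every $n$. Their prior means stay a fixed distance apart, while their prior variances tend to zero. The testing argument of Step 5 applies. ∎

### Proof of Corollary 1

Condition on the subjects' models and apply Theorem 4(i). Since $\|\bar{\mathcal V}-\mathbb E\mathcal V_1\|_2\le n^{-1/2}$, this gives the upper bound.

For the lower bound $cn^{-1/2}$, mix two fixed models with different values in proportions $1/2$ and $1/2+cn^{-1/2}$. For small $c$, the two laws have $H\le1/4$ even if the subjects' models are revealed.

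If $m\ge2$ and $\kappa_m\ge T$, the two priors in Theorem 3 define two populations. Their values differ by at least $c\rho_m$, and their data laws have $H\le1/4$. For every other $m$, $\rho_m\le\rho_1\le n^{-1/2}$. Thus $\mathcal R_{\rm pop}\ge c_m\rho_m$ for each fixed $m$, all large $T$ and all $n$. With (S8), this proves the stated rate.

By (6), $n\rho_m^2=O(1)$ is equivalent to $n=O(T^{2\alpha m^2/(m-1)})$ for $m\ge2$. The exponent is smallest at $m=2$, where it equals $8\alpha$. This proves the last assertion. ∎

## S3 Technical Lemmas

**Lemma S1.** Under Assumptions 1 and 2, each subject has a unique stationary law, and the following hold.

(a) From any initial state, the law of $S_t$ is within total variation distance $(1-c_0)^t$ of stationarity.

(b) For a stationary block, $\mathbb E(\mathbb Z_lh)^2\le C\ell^{-1}\mathbb E^*h^2$.

(c) For a stationary block and $|h|\le1$, $\Pr(|\mathbb Z_lh|>x)\le2e^{-c\ell x^2}$.

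*Proof.* The transition density of the state chain is at least $c_0$. Two copies can therefore be coupled with probability at least $c_0$ at each step. This gives the stationary law and (a).

By (a), the conditional law of $Z_t$ given $Z_0$ is within $\phi_t=(1-c_0)^{t-1}$ of stationarity. The covariance inequality for uniform mixing (Ibragimov, 1962) gives $|\operatorname{Cov}\{h(Z_0),h(Z_t)\}|\le2\phi_t^{1/2}\mathbb E^*h^2$. Summing over $t$ proves (b).

For (c), the Doob martingale of $\sum_th(Z_t)$ has increments bounded by $C(1+\sum_{t\ge1}\phi_t)$. Azuma's inequality completes the proof. ∎

**Lemma S2.** For every $j$, $\|\mathbb E^*\mathsf H_j-\mathsf H\|+\|\mathbb E^*\mathsf F_j-\mathsf F\|\le Ck_j^{-\alpha}$.

*Proof.* The kernel $K_j$ is bounded by $Ck_j$ and vanishes unless its arguments lie in the same cube. Hence
$$
\|K_j(\cdot,x)\|_\infty\le Ck_j,\qquad \|K_j(\cdot,x)\|_1\le C. \tag{S13}
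$$
So $\Pi_j$ is uniformly bounded on $L_\infty$. It reproduces Taylor polynomials on each cube. It therefore approximates functions of bounded Hölder norm uniformly to within $C2^{-j\beta}=Ck_j^{-\alpha}$.

The identity $g(s,a)=b(a\mid s)\int p(s\mid x)g(x)\,dx$ shows that $g$ has bounded Hölder norm. So do $gr$ and $g(x)p(s'\mid x)$. The operators $\mathbb E^*\mathsf H_j$ and $\mathbb E^*\mathsf F_j$ are obtained from $\mathsf H$ and $\mathsf F$ by replacing these three functions by $\Pi_jg$, $\Pi_j(gr)$ and $(\Pi_j\otimes\Pi_j)(gp)$. Apply the approximation bound in one variable at a time. ∎

**Lemma S3.** Let blocks $1,\dots,q$ be independent and stationary. Let each $\mathsf Y_l[z]$ be $\pm\mathsf H_j[z]$, $\pm\mathsf F_j[z]$, or a difference of two such operators, with resolutions at most $k^{(l)}$. For deterministic $B_0,\dots,B_q\in\mathfrak B$,
$$
\mathbb E\big\langle\nu,B_0(\mathbb Z_1\mathsf Y_1)B_1\cdots(\mathbb Z_q\mathsf Y_q)B_q1\big\rangle^2
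\le\Big(\frac C\ell\Big)^q\,\frac{\prod_lk^{(l)}}{\max_lk^{(l)}}\,\prod_{l=0}^q\|B_l\|^2 .
$$

*Proof.* Put
$$
\Phi(z_1,\dots,z_q)=\langle\nu,B_0\mathsf Y_1[z_1]B_1\cdots\mathsf Y_q[z_q]B_q1\rangle .
$$
Apply Lemma S1(b) to one block at a time, conditionally on the others. The left side of the claim is then at most $(C/\ell)^q\,\mathbb E\Phi^2$, where the arguments of $\Phi$ are independent stationary transitions. We use $\mathbb E\Phi^2\le\|\Phi\|_\infty\,\mathbb E|\Phi|$ and bound the two factors separately.

By (S13), $\mathsf Y_l[z]$ has operator norm at most $Ck^{(l)}$ on $L_\infty$ and on $L_1$. Its norm from $L_\infty$ to $L_1$ is at most $C$. Use this last bound at a position of largest resolution, the $L_\infty$ bounds to its right, and the $L_1$ bounds to its left. Since $\nu$ is bounded,
$$
\|\Phi\|_\infty\le C^q\,\frac{\prod_lk^{(l)}}{\max_lk^{(l)}}\prod_l\|B_l\| .
$$

Next, let $|B|$ denote the operator obtained from $B$ by taking absolute values of its multiplier and its kernel. The pair $(X,S')$ has a bounded stationary density, so (S13) gives $\big\|\mathbb E^*|\mathsf Y_l|\big\|\le C$. By positivity and independence,
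$$
\mathbb E|\Phi|\le\big\langle\nu,|B_0|(\mathbb E^*|\mathsf Y_1|)|B_1|\cdots(\mathbb E^*|\mathsf Y_q|)|B_q|1\big\rangle\le C^q\prod_l\|B_l\|.
$$
Multiplying the two bounds proves the lemma. ∎

**Lemma S4.** For $q\ge2$, with the sum taken over $\mathbf k\in\{k_0,k_1,\dots\}^q$,
$$
\sum_{\mathbf k}\min\{\mathrm{bias}(\mathbf k),\mathrm{se}(\mathbf k)\}\le(Cq)^q\rho_q .
$$

*Proof.* Write $k^{(l)}=Kt_l$, where $K=\max_lk^{(l)}$, and put $t=\prod_lt_l$. Then
$$
\mathrm{bias}=K^{-q\alpha}t^{-\alpha},\qquad \mathrm{se}=K^{(q-1)/2}t^{1/2}(nT^q)^{-1/2}.
$$
Fix $(t_l)$. As functions of real $K>0$, these two expressions cross at the value $\rho_q\,t^{\theta}$, where $\theta=\alpha/(2q\alpha+q-1)$.

Along the powers of $2^d$, the first expression decreases geometrically and the second increases geometrically. Both ratios are bounded away from one uniformly in $q\ge2$. The sum of their minimum over $K$ is therefore at most $C\rho_qt^\theta$.

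Finally, each $t_l$ lies in $\{1,2^{-d},2^{-2d},\dots\}$, so
$$
\sum_{(t_l)}t^\theta\le(1-2^{-d\theta})^{-q}\le(Cq)^q .
$$
This proves the lemma. ∎
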